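# The Exact Delay Price of Decomposed Priority Functions in Computation-Constrained Mobile Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form offloading policies in mobile edge computing (MEC) set CPU speeds and water levels from the gradient of a priority function, which is usually a sum of per-queue terms. We determine how much delay this decomposition costs. We consider a connected network of mobile terminals (MTs) and fully loaded servers with orthogonal Rayleigh links, under a resource pooling condition. The power budget first decreases to its minimum, and the path gain then tends to infinity. For every prescribed family of clusters of queues, we find the exact limiting ratio between the optimal delay and the least delay of any priority function that is a sum of convex functions of those clusters. For per-queue terms, the loss is the sum of the standard deviations of the queue increments divided by the standard deviation of their sum. It can be arbitrarily large with one MT and one server. The loss vanishes if and only if one term involves all the queues. We give closed-form priority functions that attain these limits, and show that damping the water levels removes the loss without additional queue information.

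## I. Introduction

Mobile edge computing (MEC) lets a mobile terminal (MT) divide its tasks between its own CPU and a nearby server. When the server is the bottleneck, the tasks wait in a local queue $Q_l$ and a remote queue $Q_r$ connected in cascade. Meng, Wang, Wang, Lau and Zhang [1] control this system through a priority function $V(Q_l,Q_r)$. The CPU speed is proportional to $\partial V/\partial Q_l$, and the water level is proportional to $\partial V/\partial Q_l-\partial V/\partial Q_r$.

The coupling of the two queues is the theme of [1], yet the closed form obtained there has no cross term. For given rate estimates, it is a convex function of $Q_l$ plus a convex function of $Q_r$ [1, Theorem 8]. The water level still reacts to both queues, so one might expect that well-chosen terms lose nothing, especially when transmission is cheap.

In this paper, we ask how much delay is lost by the *best* function of this form. For a fully loaded server, as the excess power tends to zero and then the path gain tends to infinity, the delay is multiplied by exactly

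$$\frac{\sqrt{s_A^2+s_T^2}+\sqrt{s_T^2+s_S^2}}{\sqrt{s_A^2+s_S^2}}. \tag{1}$$

Here $s_A^2$, $s_T^2$ and $s_S^2$ are the per-slot variances of the arrivals, the water-filling transmissions and the server capacity. Two difficulties arise in proving this.

- **Challenges due to arbitrary convex terms:** The terms may depend on every system parameter and may have kinks and flat pieces at any scale. The policy therefore cannot be linearized.
- **Challenges due to irreversibility:** The noise of each resource is unrelated to the cost of controlling it. The limiting diffusion is in general not reversible, and we have no formula for its stationary law.

Our contributions hold in the same iterated limit, for networks satisfying Assumption 1 below.

- We prove a lower bound for all priority functions that are sums of convex terms over a prescribed family of clusters. The main step bounds the mean curvature of the priority function by coupling two copies of the queue process.
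- We attain the bound for every family, including overlapping ones, with closed-form priority functions in the discrete time system.
- We show that the loss is removed either by one term in the total backlog or by damping the water levels.

Section II reviews related works, and Section III gives the model. Section IV establishes the lower bound, and Section V gives the matching policies. Section VI evaluates the result in examples, and Section VII concludes.

## II. Related Works

### A. Computation Offloading in MEC Systems

Delay-optimal task scheduling for one MT is treated in [2]. In [3], Lyapunov optimization is used to trade power against delay for several MTs. The server queue and the multi-level water-filling rule studied here come from [1]. Approximating a value function by a sum of per-queue terms is a standard way to reduce complexity; see the survey [4]. These works analyze particular choices of the terms. We know of no earlier result that identifies the best performance of a whole class of decompositions in this tradeoff.

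### B. Power–Delay Tradeoffs and Resource Pooling

Berry and Gallager [5] showed that excess power $\Delta$ forces a delay of order at least $\Delta^{-1/2}$. Neely [6] extended the bound to several users and attained it within a logarithmic factor. Monotone single-link policies are studied in [7]. Results on the order in $\Delta$ cannot detect our loss, which lies in the coefficient. That coefficient contains the classical Airy ground state of a linear potential, for which we claim no novelty. A similar one-dimensional drift control problem appears in [8].

Under resource pooling, MaxWeight and maximum pressure policies minimize workload in heavy traffic, although their Lyapunov functions are additive [9], [10]. Rebalancing the queues is free in those models. Here it consumes power, and the conclusion fails even as that power becomes cheap. Building a workload term into the Lyapunov function is an idea found in Meyn [11].

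A ratio of the form (1) also measures the gain from centralizing inventories [12]. The norm in Definition 2 is of the type used in optimal design [13] and in the latent group lasso [14].

## III. System Model and Problem Formulation

### A. MEC System Model

The MTs $i$ and the servers $j$ form the node set $\mathcal N$ of a finite connected bipartite graph with links $e=(i,j)$. Time is slotted. In suitable units, computing an amount $u$ at MT $i$ and sending an amount $u$ over link $e$ require the powers

$$p_i(u)=\frac{u^2}{2\alpha_i},\qquad p_e(u)=\frac{\exp(u)-1}{\kappa H_e(n)}.$$

Here $\alpha_i>0$, the channel state $H_e(n)$ is exponential with mean $g_e$, and $\kappa$ is a common path gain.

MT $i$ receives $A_i(n)$ tasks in slot $n$, and server $j$ can process $S_j(n)$. These variables are bounded and nonnegative, with means $\lambda_i,\mu_j$ and variances $s_i^2,s_j^2$. All sequences are i.i.d. and mutually independent. Put

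$$\alpha=\sum_i\alpha_i,\qquad \sigma^2=\sum_{k\in\mathcal N}s_k^2,$$

and assume $\sigma>0$. With one link, this is the model of [1] with the local scale factor fixed at its mean. With several links, we take them to be orthogonal and omit the access constraints of [1].

### B. Queue Dynamics

The queues start empty and evolve as

$$Q_i(n+1)=Q_i-u_i-\sum_{e\ni i}u_e+A_i,\qquad Q_j(n+1)=[Q_j-S_j]^++\sum_{e\ni j}u_e,$$

where the right sides are evaluated in slot $n$. The actions are nonnegative and satisfy $u_i+\sum_{e\ni i}u_e\le Q_i$.

### C. Computation Offloading Policy

A general policy may use the whole past, the current channel states and independent randomization. Let the index $a$ range over CPUs and links. With $\mathbf e_k$ the unit vectors, set $d_i=\mathbf e_i$ and $d_e=\mathbf e_i-\mathbf e_j$.

**Definition 1 (Decomposed Priority Policy).** Let $\mathcal C$ be a family of subsets of $\mathcal N$, called clusters, that covers $\mathcal N$. A *$\mathcal C$-policy* is given by

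$$V(Q)=\sum_{c\in\mathcal C}V_c\big((Q_k)_{k\in c}\big),$$

where each $V_c:\mathbb R^c\to\mathbb R$ is convex, and by a measurable subgradient $y(Q)\in\partial V(Q)$. Its nominal actions minimize $p_a(u)-u\,d_a\cdot y$ over $u\ge0$:

$$\hat u_i=\alpha_i y_i^+,\qquad \hat u_e=\ln\max\{1,\kappa(y_i-y_j)H_e\}. \tag{2}$$

If the nominal actions of MT $i$ add up to more than $Q_i$, they are truncated proportionally so that their sum is $Q_i$.

Rule (2) is the rule of [1, Theorem 3]. The terms $V_c$ may depend on all system parameters and on the power budget. When the clusters are the single nodes, we call the policy *additive*. This case includes backpressure and the policy of [1] with fixed rate estimates.

### D. Problem Formulation

Let $\Phi_e(r)$ be the least value of $\mathbb E[(\exp(u)-1)/H_e]$ over $u\ge0$ with $\mathbb Eu=r$. It is attained by water-filling, $u=(\ln xH_e)^+$. At the level $x$ that gives mean $r$,

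$$\Phi_e'(r)=x,\qquad \Phi_e''(r)=x\exp\big(1/(xg_e)\big)\ge 1/g_e. \tag{3}$$

The minimum power compatible with stability is

$$P^*=\min_{\ell,r\ge0}\Big\{\sum_i\frac{\ell_i^2}{2\alpha_i}+\frac1\kappa\sum_e\Phi_e(r_e):\ \ell_i+\sum_{e\ni i}r_e=\lambda_i,\ \sum_{e\ni j}r_e\le\mu_j\Big\}. \tag{4}$$

**Assumption 1 (Pooled Computation Constrained Scenario).** The number $\bar\nu=(\sum_i\lambda_i-\sum_j\mu_j)/\alpha$ is positive. There are flows $r\ge0$ with $\sum_{e\ni i}r_e=\lambda_i-\alpha_i\bar\nu$ and $\sum_{e\ni j}r_e=\mu_j$. The one that minimizes $\sum_e\Phi_e(r_e)$ is positive on every link.

For one server, this says that $\lambda_i>\alpha_i\bar\nu>0$ for all $i$. For one MT and one server, it says that $\lambda>\mu>0$. We impose Assumption 1 throughout.

Let $\bar P$ and $\bar Q$ be the upper long-run time averages of the expected total power and the expected total backlog. As in [1], the average delay is $\bar Q/\sum_i\lambda_i$.

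**Problem 1 (Price of Decomposition).** Let $L_{\rm opt}(\Delta)$ be the infimum of $\bar Q$ over all policies with $\bar P\le P^*+\Delta$. Let $L_{\mathcal C}(\Delta)$ be the same infimum over $\mathcal C$-policies. Find $L_{\mathcal C}(\Delta)/L_{\rm opt}(\Delta)$ as $\Delta\downarrow0$ and then $\kappa\to\infty$.

## IV. Lower Bound via a Virtual Continuous Time System

### A. Operating Point and Splitting Index

The flows in Assumption 1 are exactly the minimizers of the first sum in (4). By compactness and strict convexity, the solution of (4) converges, as $\kappa\to\infty$, to the positive flow specified there. For large $\kappa$, the optimality conditions therefore give a vector of multipliers $\nu$ with

$$\ell_i=\alpha_i\nu_i,\qquad x_e:=\Phi_e'(r_e)=\kappa(\nu_i-\nu_j).$$

Each $x_e$ has a positive limit and each $\nu_k$ tends to $\bar\nu>0$, so all servers are fully loaded. We consider only such $\kappa$.

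The static actions are $u_i^0=\ell_i$ and $u_e^0=(\ln x_eH_e)^+$. Set $\gamma_i=\alpha_i$ and $\gamma_e=\kappa/\Phi_e''(r_e)$, and define

$$G=\sum_a\gamma_ad_ad_a^{\mathsf T},\qquad \Sigma_\kappa={\rm diag}(s_k^2)+\sum_e{\rm Var}(u_e^0)\,d_ed_e^{\mathsf T}.$$

Both matrices are positive definite, and so is $\Sigma=\lim_\kappa\Sigma_\kappa$. Each $\gamma_e$ is of order $\kappa$, and $\mathbf 1^{\mathsf T}\Sigma_\kappa\mathbf 1=\sigma^2$. Write $\|z\|=(z^{\mathsf T}\Sigma z)^{1/2}$. This is the limiting standard deviation of the increment of $z\cdot Q$ under the static actions.

**Definition 2 (Splitting Index).**

$$\sigma_{\mathcal C}=\min\Big\{\sum_{c\in\mathcal C}\|z_c\|:\ \sum_cz_c=\mathbf 1,\ z_c\text{ is supported in }c\Big\}. \tag{5}$$

Thus we split the total backlog into pieces, each visible to one cluster, and minimize the sum of their standard deviations.

**Lemma 1 (Optimal Splitting).**

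1. The minimum in (5) is attained by vectors $z_c\ge0$.
2. There is $w\ge0$ with $\mathbf 1\cdot w=1$ such that $\sigma_{\mathcal C}|w\cdot z|\le\|z\|$ for every $z$ supported in a cluster, with equality for $z=z_c$.
3. We have $\sigma_{\mathcal C}\ge\sigma$, with equality if and only if $\mathcal N\in\mathcal C$.

*Proof:* See Appendix A.

### B. Virtual Continuous Time System

The virtual continuous time system (VCTS) of [1] is deterministic. Ours keeps the noise, and every efficient sequence of policies converges to it along a subsequence.

**Theorem 1 (Limiting VCTS).** Fix $\kappa$ and $\Gamma<\infty$. Suppose that, along a sequence $L\to\infty$, there are policies with $\bar Q\le L$ and $\bar P\le P^*+\Gamma/L^2$. Then there are random variables $q\ge0$ and $(b_a)$ with

$$\mathbb E[\mathbf 1\cdot q]\le1,\qquad \sum_a\frac{\mathbb Eb_a^2}{2\gamma_a}\le\Gamma, \tag{6}$$

such that, for all smooth $f$ with bounded derivatives of orders one to three,

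$$\mathbb E\Big[\tfrac12{\rm tr}\big(\Sigma_\kappa\nabla^2f(q)\big)-\sum_ab_a\,d_a\cdot\nabla f(q)\Big]=0. \tag{7}$$

The law of $q$ has a density. If the policies are $\mathcal C$-policies, there is also a convex function $F$ on an open convex set $O$ such that, almost surely, $q\in O$ and $b_a=\gamma_ad_a\cdot\nabla F(q)$. With $w$ from Lemma 1,

$$\sigma_{\mathcal C}^2\,\partial_w^2F\le{\rm tr}(\Sigma\nabla^2F)\quad\text{as measures on }O. \tag{8}$$

*Proof:* See Appendix B.

### C. Lower Bound Under the VCTS

Let $-a_\star\approx-2.338$ be the largest zero of the Airy function ${\rm Ai}$. Let $J(p)=\int p'^2/p$ denote Fisher information. Every absolutely continuous density on $\mathbb R$ that vanishes on $(-\infty,0]$ and has mean at most one satisfies

$$J(p)\ge\Lambda:=16a_\star^3/27. \tag{9}$$

Indeed, the lowest Dirichlet eigenvalue of $-d^2/dR^2+\theta R$ on the half-line is $a_\star\theta^{2/3}$. Hence $J(p)/4+\theta\ge a_\star\theta^{2/3}$, and we take $\theta=(2a_\star/3)^3$. Equality holds for the density

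$$p_\star(R)\propto{\rm Ai}^2\big(a_\star(2R/3-1)\big),\qquad R>0,$$

whose mean is one. Put $\Gamma_0=\Lambda\sigma^2/(8\alpha)$.

**Theorem 2 (Lower Bound).** For every sufficiently large $\kappa$,

$$\liminf_{\Delta\downarrow0}\Delta L_{\rm opt}(\Delta)^2\ge\Gamma_0\sigma^2.$$

For every family $\mathcal C$,

$$\liminf_{\kappa\to\infty}\ \liminf_{\Delta\downarrow0}\Delta L_{\mathcal C}(\Delta)^2\ge\Gamma_0\sigma_{\mathcal C}^2.$$

*Proof:* See Appendix C.

## V. Asymptotically Optimal Computation Offloading Policies

### A. Closed-Form Priority Function

Let $U_\star=-\frac{\sigma^2}{2\alpha}\ln p_\star$. It is convex on $(0,\infty)$, because $(\ln{\rm Ai})''(x)=-{\rm Ai}(x)^{-2}\int_x^\infty{\rm Ai}^2$.

For small $\eta>0$, let $U_0$ be a smooth convex function on $\mathbb R$ that equals $U_\star(R+\eta)$ on $[0,1/\eta]$. We obtain it by multiplying $U_\star''(R+\eta)$ by a smooth $[0,1]$-valued cutoff with compact support in $(-\eta,\infty)$. Its first two derivatives are then bounded. Let $U_1(R)=\eta(R^2+1/R)$.

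Take the vectors $z_c$ of Lemma 1 and discard those that vanish. Let $v$ be a strictly positive vector with $\mathbf 1\cdot v=1$, to be chosen close to $w$. Define

$$F(q)=\sum_c(z_c\cdot v)\,U_0\Big(\frac{z_c\cdot q}{z_c\cdot v}\Big)+\sum_kv_k\,U_1\Big(\frac{q_k}{v_k}\Big). \tag{10}$$

For a backlog target $L$, put $M=L^{1/10}$. Continue $U_1$ linearly beyond the points where $|U_1'|=M$ in the server terms, and beyond the points where $|U_1'|=2M$ in the MT terms. This gives a convex function $F_L$ on $\mathbb R^{\mathcal N}$. The priority function

$$V(Q)=\nu\cdot Q+F_L(Q/L) \tag{11}$$

defines a $\mathcal C$-policy.

For $0<\zeta\le1$, its *$\zeta$-damped* version keeps the CPU rule and uses the water levels

$$x_e+\zeta\kappa\,d_e\cdot\nabla F_L(Q/L)/L.$$

The case $\zeta=1$ is the $\mathcal C$-policy itself.

**Theorem 3 (Performance in the Discrete Time System).** Fix $\zeta\in(0,1]$ and $\epsilon>0$. There are $v$ and $\eta$ such that, for all large $\kappa$ and all $L\ge L_0(\kappa)$, the $\zeta$-damped policy satisfies

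$$\bar Q\le(1+\epsilon)L,\qquad L^2(\bar P-P^*)\le\Gamma_0\big(\zeta\sigma_{\mathcal C}^2+(1-\zeta)\sigma^2\big)+\epsilon.$$

*Proof:* See Appendix D.

### B. Exact Price of Decomposition

**Theorem 4 (Exact Price).** Under Assumption 1, for every family $\mathcal C$,

$$\lim_{\kappa\to\infty}\limsup_{\Delta\downarrow0}\big|\Delta L_{\mathcal C}(\Delta)^2-\Gamma_0\sigma_{\mathcal C}^2\big|=0.$$

The same holds for $L_{\rm opt}$ with $\sigma$ in place of $\sigma_{\mathcal C}$. Consequently,

$$\lim_{\kappa\to\infty}\limsup_{\Delta\downarrow0}\Big|\frac{L_{\mathcal C}(\Delta)}{L_{\rm opt}(\Delta)}-\frac{\sigma_{\mathcal C}}{\sigma}\Big|=0.$$

The limiting ratio is one if and only if some cluster contains all the queues.

*Proof:* Combine Theorem 2 with Theorem 3 at $\zeta=1$, applied to $\mathcal C$ and to $\{\mathcal N\}$. The last statement is part 3 of Lemma 1. ∎

**Remark 1 (Insights).**

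- *Why cheap links do not help.* The CPUs regulate the total backlog, which requires curvature of $V$. A decomposed $V$ then also curves in directions that only move tasks between queues. Informally, doubling the path gain halves the mean square gap between neighboring priorities and doubles the power spent per unit squared gap. The waste stays the same.
- *One cross term suffices.* For $\mathcal C=\{\mathcal N\}$, (10) is an additive function plus $U_0(\mathbf 1\cdot q)$.
- *Damping also suffices.* With single-node clusters and small $\zeta$, Theorem 3 approaches the optimum. Each CPU then uses only its own queue, and each link uses only its two end queues. The loss is thus caused by driving CPUs and links from the same decomposed gradient.

## VI. Performance Evaluation

The values below are the exact limiting ratios of Theorem 4.

**1) Single-MT Single-Server Scenario.** For additive policies, (5) gives $\sigma_{\mathcal C}=\sum_k\sqrt{\Sigma_{kk}}$, which yields (1). The ratio is $2$ when the three variances are equal. The variance $s_T^2$ depends only on $\mu$, so the ratio is unbounded as arrivals and service become regular.

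**2) Multi-MT Scenario.** Let $I$ identical MTs share one server. The additive ratio is

$$\frac{I\sqrt{s_A^2+s_T^2}+\sqrt{Is_T^2+s_S^2}}{\sqrt{Is_A^2+s_S^2}}.$$

Now allow an arbitrary convex term for each MT–server pair. By symmetry and convexity, the optimal splitting is $z_{\{i,j\}}=\mathbf e_i+\mathbf e_j/I$. The ratio becomes

$$\sqrt{\frac{I^2s_A^2+I(I-1)s_T^2+s_S^2}{Is_A^2+s_S^2}}.$$

For equal variances, the two formulas give the following ratios.

| Number of MTs | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Per-queue terms | 2.00 | 2.63 | 5.26 | 15.07 |
| MT–server pair terms | 1.00 | 1.53 | 4.17 | 14.04 |

**3) Clusters of Bounded Size.** If every cluster has at most $m$ nodes, the Cauchy–Schwarz inequality gives $\|z_c\|\ge m^{-1/2}\sum_ks_kz_{c,k}$. Hence $\sigma_{\mathcal C}\ge m^{-1/2}\sum_ks_k$. With equal node variances, the ratio is at least $\sqrt{|\mathcal N|/m}$, whatever the graph.

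## VII. Conclusion

We have found the exact delay price of every convex cluster decomposition of the priority function in pooled, computation-constrained MEC systems. The price is $\sigma_{\mathcal C}/\sigma$ when the excess power vanishes and the path gain then grows. We have not determined it at a fixed path gain or when the servers have spare capacity. The lower bound for decomposed policies does not cover nonconvex terms, auxiliary virtual queues, or coefficients that are re-estimated online as in [1].

## Appendix A: Proof of Lemma 1

Take a minimizer of (5), discard its zero vectors, and set $\theta_c=\|z_c\|/\sigma_{\mathcal C}$. Let $Z_k=(z_{c,k})_c$ and $|Z|_\theta^2=\sum_cZ_c^2/\theta_c$. With $s_e^2=\lim_\kappa{\rm Var}(u_e^0)$,

$$\sigma_{\mathcal C}^2=\sum_c\frac{\|z_c\|^2}{\theta_c}=\sum_ks_k^2|Z_k|_\theta^2+\sum_{e=(i,j)}s_e^2|Z_i-Z_j|_\theta^2.$$

Project each $Z_k$ onto $\{Z\ge0:\sum_cZ_c\le1\}$ in the norm $|\cdot|_\theta$. The projection is a contraction that fixes zero, so the right side does not increase. It has the form $Z_c\mapsto(Z_c-\tau\theta_c)^+$ with $\tau\ge0$, so it preserves zero entries. The projected entries sum to one. For $\tau>0$ this follows from complementary slackness, and for $\tau=0$ from $\sum_cZ_c^+\ge1$.

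The new vectors $z_c'$ are therefore feasible and nonnegative. They satisfy $(\sum_c\|z_c'\|)^2\le\sum_c\|z_c'\|^2/\theta_c\le\sigma_{\mathcal C}^2$. This proves part 1, and we rename them $z_c$.

With $\mathbf 1$ replaced by a general vector, (5) defines a norm. A supporting functional of this norm at $\mathbf 1$ gives $w$ with $\mathbf 1\cdot w=1$ and $\sigma_{\mathcal C}|w\cdot z|\le\|z\|$ on each cluster. Summing over the $z_c$ shows that equality holds for each of them.

If $z_c\ne0$ and $k\in c$, differentiation at this point of equality gives $(\Sigma z_c)_k=\sigma_{\mathcal C}\|z_c\|w_k$. If $k\notin c$, then $(\Sigma z_c)_k\le0$, because the off-diagonal entries of $\Sigma$ are nonpositive. Hence

$$0\le s_k^2=(\Sigma\mathbf 1)_k\le\sigma_{\mathcal C}\,w_k\sum_{c\ni k}\|z_c\|,$$

and $w_k\ge0$. This proves part 2.

Finally, $\sigma=\|\mathbf 1\|\le\sum_c\|z_c\|$. Equality forces every nonzero $z_c$ to be a multiple of $\mathbf 1$, which requires $c=\mathcal N$. The converse is immediate. ∎

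## Appendix B: Proof of Theorem 1

Here and below, $K$ denotes a finite constant that may change between occurrences. We use two published facts. Suppose that a probability measure $\rho$ and a vector field $\beta\in L^2(\rho)$ satisfy

$$\int\big(\tfrac12{\rm tr}(\Sigma_\kappa\nabla^2f)+\beta\cdot\nabla f\big)\,d\rho=0\qquad\text{for all }f\in C_c^\infty.$$

- **(F1)** The measure has a density with $\sqrt\rho\in H^1(\mathbb R^{\mathcal N})$. The density is continuous on any open set where $\beta$ is locally bounded [15, Chapters 1 and 3].
- **(F2)** The equation $dq_t=\beta(q_t)dt+dW_t$ has a weak solution on $[0,1]$ with all marginals equal to $\rho$, where $W$ is a Brownian motion with covariance $\Sigma_\kappa$ [16, Theorem 2.5].

**Step 1: Excess power.** Put $\delta_a=u_a-u_a^0$ and $\iota_j=(S_j-Q_j)^+$. Then

$$Q(n+1)-Q(n)=\xi-\sum_a\delta_ad_a+\sum_j\iota_j\mathbf e_j,$$

where $\xi$ is independent of the past, with mean zero and covariance $\Sigma_\kappa$. Let

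$$X_a=p_a(u_a)-p_a(u_a^0)-\delta_a\,d_a\cdot\nu\ge0.$$

Taking the inner product of the dynamics with $\nu$ gives

$$\mathbb E\sum_ap_a(u_a)-P^*=\mathbb E\Big[\sum_aX_a+\sum_j\nu_j\iota_j\Big]-\nu\cdot\mathbb E[Q(n+1)-Q(n)]. \tag{12}$$

Choose a horizon $T\ge L^4$ with $\mathbb E[\mathbf 1\cdot Q(T)]\le2L$, over which the average backlog is at most $L+1$ and the average power is at most $\bar P+L^{-3}$. Let $n$ be uniform on $\{0,\dots,T-1\}$. By (12),

$$\mathbb E\Big[\sum_aX_a+\sum_j\nu_j\iota_j\Big]\le(\Gamma+o(1))L^{-2}. \tag{13}$$

**Step 2: Passage to the limit.** Let $m_a$ be the conditional mean of $\delta_a$ given the past. Set $q^L=Q(n)/L$ and $b_a^L=Lm_a$. For a CPU, $X_i=\delta_i^2/(2\alpha_i)$. For a link, the conditional mean of $X_e$ is at least

$$\kappa^{-1}\big[\Phi_e(r_e+m_e)-\Phi_e(r_e)-x_em_e\big]. \tag{14}$$

By (3), this is at least $m_e^2/K$, and it is asymptotic to $m_e^2/(2\gamma_e)$ as $m_e\to0$. Thus $b^L$ is bounded in mean square. A subsequence of $(q^L,b^L)$ converges in law, and Fatou's lemma gives (6).

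We also have $\mathbb E\delta_a^2\to0$. For CPUs this is immediate. For links, direct substitution gives $\kappa X_e\ge x_e(\exp(\delta_e)-1-\delta_e)$. Hence $\delta_e^+\to0$ in mean square and $\delta_e\to0$ in probability. The negative part is dominated by $u_e^0$, which is square integrable.

Now expand $f(Q(n+1)/L)-f(q^L)$. Its mean is $O(L^{-4})$ by telescoping. By (13), the terms $\iota_j$ contribute $O(L^{-3})$. Removing $\delta$ from the remainder of the first-order expansion changes its mean by at most

$$KL^{-2}\,\mathbb E[|\delta|(|\xi|+|\delta|)]=o(L^{-2}).$$

Multiplying by $L^2$ and using uniform integrability of $b^L$ gives (7). Fact (F1), with $\beta=-\mathbb E[\sum_ab_ad_a\mid q]$, shows that $q$ has a density $\rho$.

**Step 3: Priority policies.** Since $q$ has a density, $\min_kQ_k\ge\sqrt L$ with probability tending to one. A truncation at MT $i$ makes its actions sum to $Q_i$. As $\mathbb E|\delta|^2\to0$, truncation has vanishing probability. Therefore $\hat u_a-u_a^0\to0$ in probability. The channel states are independent of $Q$, so (2) forces $d_a\cdot(y-\nu)\to0$ in probability.

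When these differences are small and $\min_kQ_k\ge\sqrt L$, the conditional mean of the truncated amount is $o(1/L)$. Linearizing the mean of (2) gives

$$b_a^L-\gamma_ad_a\cdot y^L\to0\ \text{ in probability},\qquad y^L:=L(y-\nu).$$

The $d_a$ span $\mathbb R^{\mathcal N}$, so $y^L$ is tight. Pass to a joint limit $(q,y^\infty)$ of $(q^L,y^L)$.

The vector $y^L$ is a subgradient at $q^L$ of $F^L(q)=V(Lq)-L\nu\cdot q$. Every point in the support of $(q,y^\infty)$ is thus a limit of points on the graphs of $\partial F^L$. Normalize $F^L$ to vanish along one such sequence. The subgradient inequalities then bound $F^L$ along every other such sequence, and bound it below on bounded sets.

Let $O$ be the interior of the convex hull of the support of $\rho$, so that $\rho(O)=1$. Each point of $O$ is interior to the convex hull of finitely many of the limit points above. By convexity, $F^L$ is locally uniformly bounded on $O$. A subsequence converges locally uniformly to a convex function $F$. Subgradients converge wherever $F$ is differentiable, so $y^\infty=\nabla F(q)$ almost surely.

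By Lemma 1, the restriction of $\Sigma-\sigma_{\mathcal C}^2ww^{\mathsf T}$ to each cluster is positive semidefinite. Hence (8) holds for each convex term of $F^L$. It passes to the sum and to the limit in the sense of distributions. ∎

## Appendix C: Proof of Theorem 2

Suppose that the lower limit over $\Delta$ is smaller than $\Gamma$. Then Theorem 1 applies with $L=\sqrt{\Gamma/\Delta}$.

**Step 1: All policies.** Let $R=\mathbf 1\cdot q$ and $\pi=\alpha^{-1}\sum_ib_i$. By (6), $\mathbb E\pi^2\le2\Gamma/\alpha$. For functions of $R$, (7) reads

$$\tfrac12\sigma^2\,\mathbb E\phi'(R)=\alpha\,\mathbb E[\pi\phi(R)],\qquad\phi\in C_c^\infty. \tag{15}$$

So $R$ has an absolutely continuous density $p$, and $\mathbb E[\pi\mid R]=-\frac{\sigma^2}{2\alpha}p'/p$. Jensen's inequality and (9) give $\Gamma\ge\sigma^4J(p)/(8\alpha)\ge\Gamma_0\sigma^2$. This proves the first claim. From now on we consider $\mathcal C$-policies.

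**Step 2: Power bounds the mean curvature.** Hardy's inequality for a convex domain [17] states that

$$\int\psi^2/{\rm dist}(\cdot,\partial O)^2\le4\int|\nabla\psi|^2\qquad\text{for }\psi\in H_0^1(O).$$

It applies to $\sqrt\rho$, which lies in $H^1$ and vanishes outside $O$. Cutting off at distance $1/m$ from $\partial O$ and at radius $m$, we obtain $\chi_m\in C_c^\infty(O)$ with

$$0\le\chi_m\le1,\qquad\chi_m\to1\text{ on }O,\qquad\mathbb E|\nabla\chi_m(q)|^2\to0.$$

By (7), $\int\nabla f\cdot(\frac12\Sigma_\kappa\nabla\rho+\rho G\nabla F)=0$ for Lipschitz $f$ with compact support in $O$. Take $f=\chi_m\max(-K,\min(F,K))$. Letting $m\to\infty$ and then $K\to\infty$ gives

$$-\int\nabla\rho\cdot\Sigma_\kappa\nabla F=2\,\mathbb E[\nabla F\cdot G\nabla F]\le4\Gamma.$$

By (F1), $\rho$ is continuous on $O$. Integrate $\chi_m\rho$ by parts against the nonnegative measure ${\rm tr}(\Sigma_\kappa\nabla^2F)$. Fatou's lemma gives $\int_O\rho\,{\rm tr}(\Sigma_\kappa\nabla^2F)\le4\Gamma$. Define $h=\int_O\rho\,\partial_w^2F$. Since $\Sigma_\kappa\to\Sigma$, (8) yields

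$$\sigma_{\mathcal C}^2h\le4\Gamma(1+o(1))\qquad\text{as }\kappa\to\infty. \tag{16}$$

**Step 3: A coupling bound on the mean curvature.** Let $q_t$ be the process from (F2) with $\beta=-G\nabla F$. Put $B_t=\mathbf 1\cdot W_t$ and $\hat w=\Sigma_\kappa\mathbf 1/\sigma^2$, so that $\mathbf 1\cdot\hat w=1$. We claim that, for $0<T\le1$,

$$\frac{T^3}{3}h\ge\frac1{\sigma^2}\int_0^Tt\,\mathbb E\big[(2w-\hat w)\cdot\nabla F(q_t)\,B_t\big]dt. \tag{17}$$

Consider continuous paths along which $\nabla F$ is defined at almost every time and is integrable. Two such solutions with the same $(q_0,W)$ coincide, because their distance in the $G^{-1}$ norm cannot increase. The Borel map from paths to $(q_0,W)$ is thus injective and has a measurable inverse.

Apply this inverse to $(q_0,\,W_t+\varepsilon t\hat w)$, and call the result $q_t^\varepsilon$. By the Cameron–Martin theorem, it is almost surely well defined, and

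$$\mathbb E\phi(q_t^\varepsilon)=\mathbb E[\phi(q_t)Z_t],\qquad Z_t=\exp\Big(\frac{\varepsilon B_t}{\sigma^2}-\frac{\varepsilon^2t}{2\sigma^2}\Big). \tag{18}$$

Moreover, $(Z_t-1)/\varepsilon\to B_t/\sigma^2$ in mean square, uniformly for $t\le1$.

Write $D_t=q_t^\varepsilon-q_t$ and $Y_t=\nabla F(q_t^\varepsilon)-\nabla F(q_t)$. Then

$$Y_t\cdot D_t\ge0,\qquad D_t=\varepsilon t\hat w-G\int_0^tY_sds.$$

Differentiating $D_t\cdot G^{-1}D_t$ shows that $|D_t|\le K\varepsilon$. With $\bar Y=\int_0^TY_tdt$,

$$\int_0^TY_t\cdot D_t\,dt=\varepsilon\int_0^Tt\,\hat w\cdot Y_t\,dt-\tfrac12\bar Y\cdot G\bar Y\le\varepsilon\int_0^Tt\,\hat w\cdot Y_t\,dt. \tag{19}$$

Let $\mathcal B(q,z)=F(q+z)-F(q)-z\cdot\nabla F(q)\ge0$. Fix $\chi=\chi_m$ and set $z=\varepsilon tw$. For small $\varepsilon$ and $q_t$ in the support of $\chi$, convexity gives

$$F(q_t+z)\ge F(q_t^\varepsilon)+\nabla F(q_t^\varepsilon)\cdot(z-D_t),\qquad F(q_t^\varepsilon-z)\ge F(q_t)+\nabla F(q_t)\cdot(D_t-z).$$

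Adding these and using $Y_t\cdot D_t\ge0$, we get

$$\chi(q_t)\big[\mathcal B(q_t,z)+\mathcal B(q_t^\varepsilon,-z)\big]\ge2\chi(q_t)\,z\cdot Y_t-Y_t\cdot D_t. \tag{20}$$

We estimate the mean of each side. For continuous $g$ with compact support in $O$ and small $\tau>0$,

$$\int g(q)\mathcal B(q,\pm\tau w)\,dq=\int_0^\tau(\tau-s)\int g(q\mp sw)\,\partial_w^2F(dq)\,ds.$$

Taking $g=\chi\rho$ bounds the mean of the first term on the left of (20) by $\frac12\varepsilon^2t^2h+o(\varepsilon^2)$.

The second term obeys the same bound. To see this, use $\chi(q_t)\le\tilde\chi(q_t^\varepsilon)$ for a slightly larger cutoff $\tilde\chi\le1$, and apply (18). On the support of $\tilde\chi$ we have $\mathcal B=O(\varepsilon)$. Also,

$$\mathbb E(Z_t-1-\sqrt\varepsilon)^+\le\varepsilon^{-1/2}\,\mathbb E(Z_t-1)^2=O(\varepsilon^{3/2}).$$

The factor $Z_t$ therefore adds only $o(\varepsilon^2)$.

For the right side of (20), write

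$$\chi(q_t)\,w\cdot Y_t=(\chi\partial_wF)(q_t^\varepsilon)-(\chi\partial_wF)(q_t)+\big(\chi(q_t)-\chi(q_t^\varepsilon)\big)\partial_wF(q_t^\varepsilon).$$

By (18), the mean of this expression divided by $\varepsilon$ is at least

$$\sigma^{-2}\,\mathbb E[(\chi\partial_wF)(q_t)B_t]-K\,\mathbb E\big[|\nabla\chi||\nabla F|\big]-o(1),$$

where $K$ does not depend on $\chi$.

Integrate the mean of (20) over $[0,T]$, use (19) and (18), and divide by $\varepsilon^2$. Letting $\varepsilon\to0$ and then $m\to\infty$ proves (17).

**Step 4: Large path gain.** Suppose that the same $\Gamma$ works along a sequence $\kappa\to\infty$. Since $\gamma_e$ is of order $\kappa$ and the graph is connected, (6) gives

$$\mathbb E|\nabla F-\pi\mathbf 1|^2=O(1/\kappa). \tag{21}$$

Along a subsequence, $(q,\nabla F(q))$ converges in law to a pair $(q,\pi\mathbf 1)$. Equation (15) passes to the limit. The limiting $R\ge0$ thus has an absolutely continuous density $p$ and mean at most one.

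Monotonicity of the gradients also passes to the limit. Two independent copies of the limit therefore satisfy $(R-R')(\pi-\pi')\ge0$. As $R$ has no atoms, $\pi=\varpi(R)$ for a nondecreasing function $\varpi$. By (15),

$$\varpi=-\frac{\sigma^2}{2\alpha}\frac{p'}p\in L^2(p).$$

Before the limit, $R_t=R_0+B_t-\alpha\int_0^t\pi_sds$ with $\mathbb E\pi_s^2$ bounded. The pairs of paths $(R,B)$ are therefore tight. For bounded continuous $\phi$, the quantity $\mathbb E|\pi_t-\phi(R_t)|^{3/2}$ converges to $\int|\varpi-\phi|^{3/2}p$, which can be made arbitrarily small. Hence a subsequential limit solves

$$dR_t=-\alpha\varpi(R_t)\,dt+dB_t,\qquad R_t\sim p.$$

By (21) and $\mathbf 1\cdot(2w-\hat w)=1$, the expectation in (17) converges boundedly to $\mathbb E[\varpi(R_t)B_t]$.

The monotone function $\varpi$ is locally bounded in the interior of the convex hull of the support of $p$. So $p$ is positive on that interval. Since $\sqrt p\in H^1(\mathbb R)$, the integral $\int dR/p$ diverges at both ends, and the ends are inaccessible. A one-dimensional diffusion started from its normalized speed measure is reversible [18, Chapter 4], and here that measure is $p$.

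Write $\varpi_t=\varpi(R_t)$. Reversibility gives

$$\mathbb E[\varpi_t(R_t-R_0)]=-\mathbb E[\varpi_0(R_t-R_0)]=\alpha\int_0^t\mathbb E[\varpi_0\varpi_s]\,ds.$$

The process $\varpi_t$ is continuous in mean square. Therefore, as $t\downarrow0$,

$$\mathbb E[\varpi_tB_t]=2\alpha\int_0^t\mathbb E[\varpi_0\varpi_s]\,ds=\frac{\sigma^4}{2\alpha}J(p)\,t+o(t).$$

Letting $\kappa\to\infty$ and then $T\downarrow0$ in (17), we obtain

$$\liminf h\ge\frac{\sigma^2J(p)}{2\alpha}\ge4\Gamma_0.$$

With (16), this gives $\Gamma\ge\Gamma_0\sigma_{\mathcal C}^2$. ∎

## Appendix D: Proof of Theorem 3

Fix $v$, $\eta$ and $\zeta$. In Steps 1–3, the constants $K$ and $\theta$ do not depend on $\kappa$ or $L$, provided that $\kappa$ is large and $L\ge L_0(\kappa)$. Constants in $O(\cdot)$ terms involving $L$ may depend on $\kappa$.

Put $\hat\gamma_i=\alpha_i$, $\hat\gamma_e=\zeta\gamma_e$ and $\hat G=\sum_a\hat\gamma_ad_ad_a^{\mathsf T}$. The least eigenvalue of $\hat G$ is at least $1/K$. The first sum in (10) has bounded gradient and Hessian, and it is bounded below on the orthant. The explicit form of $U_1$ then gives four properties.

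- **(a)** $|\nabla F_L|\le KM$, and $|\nabla^2F_L|\le K(1+|\nabla F_L|)^{3/2}$ almost everywhere.
- **(b)** On the orthant, $|q|+|\nabla F_L|\le K(K+F_L)^2$.
- **(c)** For each $K'$, the sets $\{|\nabla F_L|\le K'\}$ lie in one compact subset of the open orthant for all large $L$.
- **(d)** If $q_k\le L^{-1/4}$, the $k$th term of the second sum is in its left linear part. If also $q\ge0$, then $F_L\ge\sqrt M/K-K$.

**Step 1: An exponential moment.** Let $q=Q/L$ and $Y=\nabla F_L(q)$. The nominal deviations $\hat\delta_a=\hat u_a-u_a^0$ are $O(M/L)$ for all channel states, and

$$\mathbb E[\hat\delta_a\mid Q]=\hat\gamma_a\,d_a\cdot Y/L+O(M^2/L^2).$$

Let $\Omega$ be the event that all $u_e^0\le\sqrt L$. The $u_e^0$ have doubly exponential tails, so the complement of $\Omega$ contributes $O(L^{-10})$ to the conditional means below.

On $\Omega$, truncation and idling cannot increase $F_L$ above its value at the nominal next state. Indeed, they occur only at nodes with $Q_k\le K\sqrt L$. So (d) applies along the segment from the nominal to the actual next state. At such a server, $\partial_jF_L\le-M+K<0$. At such an MT,

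$$\partial_iF_L\le-2M+K\le\min(0,\partial_jF_L)\qquad\text{for every server }j.$$

The correction is a nonnegative combination of the corresponding vectors $\mathbf e_j$, $\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$, which proves the assertion.

On $\Omega$, the gradient changes by $o(1)$ along a step, by (a). Taylor expansion at the nominal increment $\xi-\sum_a\hat\delta_ad_a$ gives, for $0<\theta\le1$ and the next scaled state $q'$,

$$\mathbb E\big[\exp\big(\theta F_L(q')-\theta F_L(q)\big)\mid Q\big]\le1+\frac\theta{L^2}\Big[-Y\cdot\hat GY+K\theta|Y|^2+K(1+|Y|)^{3/2}\Big].$$

For small $\theta$, the right side is at most $1-L^{-2}$ when $|Y|$ exceeds a constant. Otherwise $F_L$ is bounded, by (c). Iterating,

$$\limsup_{n\to\infty}\mathbb E\exp\big(\theta F_L(Q(n)/L)\big)\le K. \tag{22}$$

**Step 2: The limit $L\to\infty$.** By (22) and (d), truncation and idling have long-run probability $O(L^{-10})$. Since $X_a\le K(1+u_a^0)$, they contribute $o(L^{-2})$ to (12). Nominal water-filling attains (14). Also, $\mathbb E|Q(n)|$ is bounded in $n$, so the last term of (12) averages to zero.

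By (b) and (22), $|q|$ and $|\nabla F_L|^2$ are uniformly integrable under the long-run time-averaged laws. Every limit of these laws as $L\to\infty$ is concentrated on the open orthant and satisfies $\mathbb E\exp(\theta F)\le K$. As in Appendix B, it solves (7) with $b_a=\hat\gamma_ad_a\cdot\nabla F$.

Every limit point of $\bar Q/L$ equals $\mathbb E[\mathbf 1\cdot q]$ under one such law. Likewise, every limit point of $L^2(\bar P-P^*)$ equals

$$\mathcal P=\tfrac12\,\mathbb E\Big[\sum_i\alpha_i(\partial_iF)^2+\zeta^2\sum_e\gamma_e(d_e\cdot\nabla F)^2\Big]$$

under one such law. Apply (7) to smooth truncations of $F$ and use the exponential moment. This gives

$$\mathbb E[\nabla F\cdot\hat G\nabla F]=\tfrac12\,\mathbb E\,{\rm tr}(\Sigma_\kappa\nabla^2F)\le K. \tag{23}$$

Hence

$$\mathcal P=\frac\zeta4\,\mathbb E\,{\rm tr}(\Sigma_\kappa\nabla^2F)+\frac{1-\zeta}2\,\mathbb E\sum_i\alpha_i(\partial_iF)^2. \tag{24}$$

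**Step 3: The limit $\kappa\to\infty$.** Choose any such law for each $\kappa$. The uniform exponential moment makes these laws tight in the open orthant. It also makes $q$ and the integrands in (24) uniformly integrable.

By (23), $\mathbb E(d_e\cdot\nabla F)^2\to0$ for every link. In any limit, $\nabla F(q)$ is therefore parallel to $\mathbf 1$. So $q$ minimizes the strictly convex function $F$ among points with the same total $R$.

Put $U=U_0+U_1$. From (10), $\nabla F(Rv)=U'(R)\mathbf 1$, so this minimizer is $q=Rv$. Equation (15) then identifies the density of $R$ as

$$p_\eta\propto\exp(-2\alpha U/\sigma^2).$$

Integration by parts gives $\alpha\,\mathbb EU'^2=\frac12\sigma^2\,\mathbb EU''$. Thus (24) converges to

$$\frac\zeta4\Big[\sum_c\frac{\|z_c\|^2}{z_c\cdot v}\,\mathbb EU_0''+\sum_k\frac{\Sigma_{kk}}{v_k}\,\mathbb EU_1''\Big]+\frac{1-\zeta}4\,\sigma^2\,\mathbb EU'', \tag{25}$$

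with expectations under $p_\eta$.

**Step 4: Choice of $\eta$ and $v$.** Uniformly for small $\eta$ and $R>0$,

$$p_\eta(R)\le K(R+\eta)^2\exp\Big(-\frac RK-\frac\eta{KR}\Big),\qquad U_0''(R)\le K\big(1+(R+\eta)^{-2}\big).$$

As $\eta\downarrow0$, dominated convergence gives $\mathbb ER\to1$ and

$$\mathbb EU_0''\to\int U_\star''\,p_\star=\frac{\sigma^2\Lambda}{2\alpha}=4\Gamma_0.$$

Also, $\mathbb EU_1''=2\eta\,\mathbb E[1+R^{-3}]=O(\eta\ln(1/\eta))\to0$.

Finally, Lemma 1 gives $z_c\cdot w=\|z_c\|/\sigma_{\mathcal C}$. So $\sum_c\|z_c\|^2/(z_c\cdot v)\to\sigma_{\mathcal C}^2$ as $v\to w$. Choose $v$ close to $w$, and then $\eta$ small. Then $\mathbb ER<1+\epsilon$, and (25) is less than $\Gamma_0(\zeta\sigma_{\mathcal C}^2+(1-\zeta)\sigma^2)+\epsilon$. Steps 2 and 3 now give the theorem. ∎
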